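# Sharp Bounds on Power Decrease in Optimal Offline MIMO Broadcast Scheduling with an Energy Harvesting Transmitter

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy harvesting transmitter with $M$ antennas and an unlimited battery serves several receivers over a static Gaussian broadcast channel. Energy and data arrive at known instants, and the time to deliver all the data is to be minimized. With one antenna, the optimal transmit power is known never to decrease. We show that with two or more antennas a data arrival can force it to decrease, and we determine by how much. In every optimal schedule, the power at any instant is at most $1+\sqrt{M-1}$ times the power at any later instant before completion. This holds for any number of receivers and receive antennas. When the number of receivers is unrestricted, the constant is the best possible for every $M$. For two single-antenna receivers and $M\ge2$, the best constant is $5/4$. In that case a decrease is possible exactly when the angle $\phi$ between the channel vectors and the gains $s_1\ge s_2$ satisfy $\phi>0$ and $\tan^2\phi+s_2/s_1<1$.

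## I. Introduction

Offline packet scheduling exploits the fact that slower transmission takes less energy per bit [1]. When energy is harvested over time and the completion time is to be minimized, this leads to a simple rule: the transmitter never turns its power down before it has finished. Energy and bits can always be postponed, so a schedule with a power drop can be improved by smoothing it.

The rule was proved for a point-to-point link in [2], and for the scalar Gaussian broadcast channel (BC) with all data present at the start in [3], [4]. Erkal, Ozcelik and Uysal-Biyikoglu [5, Lemma 2] extended it to two receivers whose data arrive during transmission. Their proof uses more than concavity. It also relies on sign conditions on the mixed derivatives of the rate functions, modeled on the scalar BC.

Later work treated parallel BCs [6] and multi-antenna (MIMO) BCs [7], [8] with backlogged data. There the users' weights are fixed in time, and the total power behaves as on a single link. Power decreases are known to be caused by a finite battery [8], [9] or a varying channel [10].

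This paper asks whether the rule of [5] survives a second transmit antenna and, if not, how much of it remains. We keep the channel static and the battery unlimited, so neither of those causes is present. To our knowledge the question has not been studied. The main contributions are:

1. With $M$ transmit antennas, the optimal power can decrease only at a data arrival. Over any time interval before completion, it decreases by a factor of at most $1+\sqrt{M-1}$. For $M=1$ this is the known rule.
2. For every $M\ge2$ this factor is approached with sufficiently many single-antenna receivers, one energy harvest and one late packet.
3. For two single-antenna receivers, we find exactly which channels allow a decrease, and show that the sharp factor is $5/4$ when $M\ge 2$.

We use the MIMO BC capacity theorem [11], uplink-downlink duality [12], and the standard weighted sum rate formula [13], [14]. With these, Section III reduces the question to how the optimal power responds when the users' weights rise. A decrease is analogous to what economists call an inferior input. Section IV proves the sharp bound, whose main step is a matrix inequality (Lemma 5). Section V treats two receivers, and Section VI gives an example that can be checked by hand. The model is described next.

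## II. System Model

Receiver $k\in\{1,\dots,K\}$ observes the transmitted vector through a fixed, known, nonzero complex matrix $H_k$ with $M$ columns, in white complex Gaussian noise of unit variance. Data are measured in nats. We write $\dagger$ for conjugate transpose, $\preceq$ for the semidefinite order, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|$ for the Euclidean or operator norm. Inequalities between vectors, and the positive part $(\cdot)^+$, are componentwise.

By [11], [12], the capacity region $\mathcal C(P)$ under total power $P$ consists of the rate vectors $r\ge0$ for which there are uplink covariances $Q_k\succeq0$ with $\sum_k\operatorname{tr}Q_k\le P$ and

$$
\sum_{k\in\mathcal J}r_k\le\ln\det\Big(I+\sum_{k\in\mathcal J}U_k\Big)\quad\text{for all }\mathcal J\subseteq\{1,\dots,K\},\qquad U_k:=H_k^\dagger Q_kH_k. \tag{1}
$$

For fixed $Q=(Q_k)$ and weights $w\ge0$, the maximum of $w\cdot r$ subject to (1) is

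$$
\int_0^\infty\ln\det S(x)\,dx,\qquad S(x):=I+\sum_{k:\,w_k\ge x}U_k. \tag{2}
$$

This is the polymatroid formula [13], [14, Theorem 1], with its finite sum written as an integral.

Energy and data arrive at finitely many known instants and are stored without loss or limit. Let $E(t)$ be the energy, and $B(t)\in\mathbb R^K$ the data, that arrive in $[0,t)$. We assume $B(\infty)\ne0$. Nothing can be sent before the first harvest, so we place that harvest at $t=0$.

As in [5], a *schedule* is a piecewise constant, right-continuous choice of power $P(t)$ and rates $r(t)\in\mathcal C(P(t))$ on an interval $[0,T)$.

**Problem 1 (Completion time minimization on an energy harvesting MIMO BC).** Minimize $T$ over schedules satisfying

$$
\int_0^tP\le E(t),\quad\int_0^t r\le B(t)\quad(0\le t\le T),\qquad\int_0^Tr=B(\infty).
$$

The minimum is denoted by $T^{\rm opt}$. Given a schedule, we cut $[0,T)$ at all arrivals and all changes of the schedule. This gives *epochs* $[t_{i-1},t_i)$, $i=1,\dots,n$, with lengths $\xi_i$, powers $P_i$ and rate vectors $r^i$.

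## III. Structure of an Optimal Policy

This section expresses the optimal power in terms of a static problem. The three lemmas use standard convex duality, and their proofs are given in the Appendix.

**Definition 1.** For $w\ge0$, a pair $(P,r)$ is *$w$-optimal* if it maximizes $w\cdot r-P$ over $P\ge0$ and $r\in\mathcal C(P)$.

By (2), this amounts to maximizing the concave function

$$
F_w(Q)=\int_0^\infty\ln\det S(x)\,dx-\sum_k\operatorname{tr}Q_k .
$$

To $w$ and $Q$ we associate the matrix functions

$$
A(x)=I-S(x)^{-1},\qquad Z(x)=\int_0^xA(y)\,dy,\qquad G(x)=\int_0^xS(y)^{-1}dy=xI-Z(x). \tag{3}
$$

The function $A$ is non-increasing, satisfies $0\preceq A\prec I$, and vanishes for large $x$. The functions $Z$ and $G$ are non-decreasing, and $Z$ is eventually equal to a constant $Z_\infty$.

**Lemma 1.** *The function $F_w$ attains its maximum. A point $Q$ is a maximizer if and only if*

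$$
H_kG(w_k)H_k^\dagger\preceq I\quad\text{and}\quad\operatorname{tr}\big(U_kG(w_k)\big)=\operatorname{tr}Q_k\qquad\text{for all }k. \tag{4}
$$

*All maximizers give the same $S(x)$ for $x>0$, and all $w$-optimal pairs have the same power*

$$
\Pi(w)=\sum_k\operatorname{tr}Q_k=\operatorname{tr}Z_\infty .
$$

*Moreover, $\Pi(\theta w)\ge\Pi(w)$ for $\theta\ge1$.*

Suppose we divide $w$ and $Q$ by a positive constant and multiply every $H_k$ by its square root. This preserves (4) and divides $Z_\infty$ by the same constant. We call this operation *rescaling*.

The next lemma says that along an optimal schedule the weights only rise.

**Lemma 2.** *For every optimal schedule there are weights $0\le w^1\le\dots\le w^n$ such that $(P_i,r^i)$ is $w^i$-optimal. They can be chosen so that $w^{i+1}\ge\theta_iw^i$ for some $\theta_i\ge1$, with equality in the component of every user that has no data arrival at $t_i$.*

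Together with the last claim of Lemma 1, this gives the following.

**Corollary 1.** *Before completion, the power of an optimal schedule can decrease only at a data arrival.*

Conversely, a rise in the weights can be turned into an instance of Problem 1.

**Lemma 3.** *Let $w\le\tilde w$. Let $(P,r)$ be $w$-optimal and $(\tilde P,\tilde r)$ be $\tilde w$-optimal, with $\tilde P>0$. Consider the following arrivals.*

- *Energy $P+\tilde P$ and data $r$ arrive at $t=0$.*
- *A further $\tilde r_k$ nats for user $k$ arrive at $t=1$ if $w_k<\tilde w_k$, and at $t=0$ otherwise.*

*Then $T^{\rm opt}=2$, and every optimal schedule uses power $P$ on $[0,1)$ and $\tilde P$ on $[1,2)$.*

It therefore remains to find how large $\Pi(w)/\Pi(\tilde w)$ can be when $w\le\tilde w$.

## IV. The Largest Power Decrease with $M$ Antennas

Fix $w\le\tilde w$ and maximizers $Q$ and $\tilde Q$ of $F_w$ and $F_{\tilde w}$. Tildes mark the functions (3) belonging to $\tilde w$. We first record what the two sets of optimality conditions say about each other.

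**Lemma 4.** *For every $k$,*

$$
\operatorname{tr}\big(U_k[\tilde Z(w_k)-Z(w_k)]\big)\ge0. \tag{5}
$$

*If $\Pi(w)>0$, then $\Pi(\tilde w)>0$ and $Z_\infty-\tilde Z_\infty$ has at most $M-1$ positive eigenvalues.*

*Proof.* Monotonicity of $\tilde G$, followed by (4) for $\tilde w$ and for $w$, gives

$$
\operatorname{tr}\big(U_k\tilde G(w_k)\big)\le\operatorname{tr}\big(Q_kH_k\tilde G(\tilde w_k)H_k^\dagger\big)\le\operatorname{tr}Q_k=\operatorname{tr}\big(U_kG(w_k)\big).
$$

By (3), this is (5).

Suppose $\Pi(w)>0$. By (4), some user has $U_k\ne0$ and $w_k>0$. Take such a user of largest weight. Then $Z(w_k)=Z_\infty$, so (5) yields

$$
\operatorname{tr}(U_kZ_\infty)\le\operatorname{tr}(U_k\tilde Z_\infty).
$$

Hence $Z_\infty-\tilde Z_\infty$ is not positive definite. The left side is positive, because $A(x)\succeq I-(I+U_k)^{-1}$ for $x\le w_k$. Hence $\tilde Z_\infty\ne0$. ∎

The next lemma is the main step. It combines the inequalities (5) with suitable coefficients to obtain a bound that does not depend on the dimension.

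**Lemma 5.** $\|Z_\infty-\tilde Z_\infty\|_F\le\operatorname{tr}\tilde Z_\infty$.

*Proof.* If $\Pi(w)=0$, then $Z_\infty=0$ and the claim is clear. Otherwise Lemma 4 allows us to rescale so that $C:=\tilde Z_\infty$ has trace 1.

*Step 1: Replacing $\tilde Z$ by a function that is constant after $x=1$.* Put

$$
N=C-\tilde Z(1)\succeq0,\qquad m=\int_0^1\big(1-\|\tilde A(y)\|\big)dy>0 .
$$

Then $m\ge1-\operatorname{tr}\tilde Z(1)=\operatorname{tr}N\ge\|N\|$. For $0<y\le1$ define

$$
V(y)=\tilde A(y)+\big(1-\|\tilde A(y)\|\big)N/m .
$$

We have $\tilde A\preceq V\preceq I$ and $\int_0^1V=C$. Thus $\int_0^{\min(x,1)}V\succeq\tilde Z(x)$ for all $x$. By (5), the function

$$
D(x)=\int_0^{\min(x,1)}V(y)\,dy-Z(x)
$$

satisfies $\operatorname{tr}(U_kD(w_k))\ge0$ for all $k$. We must show that $\|D(\infty)\|_F\le1$.

*Step 2: Summing the inequalities.* Let $\psi(x)=\max\{1,2x-1\}$. The function $\psi D$ is continuous, piecewise smooth and zero at $x=0$. By the definition of $S$,

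$$
0\le\sum_k\psi(w_k)\operatorname{tr}\big(U_kD(w_k)\big)=\int_0^\infty\operatorname{tr}\big((S-I)(\psi D)'\big)\,dx. \tag{6}
$$

Set $\Gamma=A^2(I-A)^{-1}$. Then

$$
S-I=A+\Gamma,\qquad(S-I)A=\Gamma,\qquad\Gamma\succeq A^2 .
$$

On $(0,1)$ we have $(\psi D)'=V-A$. Define $\eta=\operatorname{tr}(V(A-A^2))\ge0$ and $\bar\eta=\int_0^1\eta$. The integrand of (6) is

$$
\begin{aligned}
\operatorname{tr}(AV)-\operatorname{tr}\big(\Gamma(I-V)\big)&\le\operatorname{tr}(AV)-\operatorname{tr}\big(A^2(I-V)\big)\\
&=\operatorname{tr}V^2-\|V-A\|_F^2-\eta .
\end{aligned}
$$

We have $\int_0^1\operatorname{tr}V^2\le\operatorname{tr}C=1$, and Jensen's inequality gives $\int_0^1\|V-A\|_F^2\ge\|D(1)\|_F^2$. So the interval $(0,1)$ contributes at most $1-\|D(1)\|_F^2-\bar\eta$ to (6).

On $(1,\infty)$ we have $D'=-A$ and $(\psi D)'=2D-(2x-1)A$. The integrand of (6) is

$$
2\operatorname{tr}(AD)+R(x),\qquad R(x):=\operatorname{tr}\big(\Gamma\,[2D-(2x-1)I]\big).
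$$

The first term is the derivative of $-\|D\|_F^2$. Adding the two contributions, we obtain

$$
\|D(\infty)\|_F^2\le1-\bar\eta+\int_1^\infty R(x)\,dx. \tag{7}
$$

*Step 3: Bounding the remainder.* We claim that

$$
R(x)\le4\bar\eta\,(3-2x)^+\qquad(x>1). \tag{8}
$$

The right side integrates to $\bar\eta$ over $(1,\infty)$, so (7) and (8) prove the lemma.

Fix $x>1$. Let $f_1,\dots,f_M$ be orthonormal eigenvectors of $A(x)$, with eigenvalues $a_j\in[0,1)$, and put $d_j=f_j^\dagger D(1)f_j$. Since $D(x)\preceq D(1)$,

$$
R(x)\le\sum_j\frac{a_j^2}{1-a_j}\,(2d_j-2x+1). \tag{9}
$$

Since $A$ is non-increasing,

$$
A(y)\succeq A(x)\succeq a_jf_jf_j^\dagger\qquad(0<y\le1). \tag{10}
$$

As $D(1)=C-\int_0^1A$, it follows that $a_j+d_j\le f_j^\dagger Cf_j$. The numbers $f_j^\dagger Cf_j$ are nonnegative and sum to 1. A positive term in (9) requires $d_j>x-\frac12>\frac12$, so at most one term is positive.

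If no term is positive, (8) holds. Otherwise, drop the index of the positive term. Then $0<a<\frac12<d\le1$ and $x<\frac32$, and

$$
R(x)\le a(2d-2x+1)\le a(2d-1)(3-2x)\le ad^2(3-2x). \tag{11}
$$

It remains to show that $ad^2\le4\bar\eta$. Evaluate $A$ and $V$ at a point $y\in(0,1]$. Since $AVA\preceq A^2\preceq A$, and both $V^{1/2}f$ and $V^{1/2}Af$ have norm at most 1,

$$
f^\dagger(V-A)f\le\|V^{1/2}f\|^2-\|V^{1/2}Af\|^2\le2\,\|V^{1/2}(I-A)f\| .
$$

By (10),

$$
a\,\|V^{1/2}(I-A)f\|^2\le\operatorname{tr}\big(V(I-A)A(I-A)\big)\le\eta(y).
$$

Therefore

$$
d=\int_0^1f^\dagger(V-A)f\,dy\le2\int_0^1\sqrt{\eta(y)/a}\,dy\le2\sqrt{\bar\eta/a}.
$$

With (11), this proves (8). ∎

**Theorem 1.** *For any channel with $M$ transmit antennas and any arrivals, every optimal schedule of Problem 1 satisfies*

$$
P(t)\le\big(1+\sqrt{M-1}\big)\,P(t')\qquad\text{for all }0\le t\le t'<T^{\rm opt}.
$$

*Proof.* By Lemmas 1 and 2, $P(t)=\Pi(w)$ and $P(t')=\Pi(\tilde w)$ for some $w\le\tilde w$. We may assume $\Pi(w)>0$. By Lemma 4, $Z_\infty-\tilde Z_\infty$ has at most $M-1$ positive eigenvalues. Applying the Cauchy–Schwarz inequality to them, and then Lemma 5,

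$$
\Pi(w)-\Pi(\tilde w)=\operatorname{tr}(Z_\infty-\tilde Z_\infty)\le\sqrt{M-1}\,\|Z_\infty-\tilde Z_\infty\|_F\le\sqrt{M-1}\;\Pi(\tilde w). \tag{12}
$$

This is the claimed bound. ∎

The theorem compares any two instants, so successive decreases cannot compound beyond this factor. The factor also does not grow with the number of subcarriers in a multicarrier system.

**Corollary 2.** *Suppose the transmit dimensions are divided into groups of size at most $M_0$, and each row of each $H_k$ is supported in one group. Then Theorem 1 holds with $M_0$ in place of $M$.*

*Proof.* Maximize $F_w$ separately for each group, and assemble the maximizers into block diagonal matrices $Q_k$. These satisfy (4). Hence $\Pi$ is the sum of the groups' power functions, and (12) applies to each of them. ∎

We now show that the constant cannot be improved. The construction makes both inequalities in (12) nearly tight.

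**Theorem 2.** *Let $M\ge2$ and $\varepsilon>0$. There is an instance of Problem 1 with finitely many single-antenna receivers and the following properties.*

1. *All energy and data arrive at $t=0$, except for one packet that arrives at $t=1$.*
2. *$T^{\rm opt}=2$, and every optimal schedule uses a power greater than $1+\sqrt{M-1}-\varepsilon$ on $[0,1)$ and power 1 on $[1,2)$.*

*Proof.* Let $e_1$ be the first coordinate vector. The diagonal matrices $C=e_1e_1^\dagger$ and $J=(I-C)/\sqrt{M-1}$ are orthonormal for the trace inner product. For an integer $n\ge2$, put $\theta=\pi/(2n)$, take $0<\kappa<\cos\theta$, and define

$$
Y_m=C+\kappa^m\big(-\cos(m\theta)\,C+\sin(m\theta)\,J\big),\qquad m=0,\dots,n-1 .
$$

Thus $Y_0=0$. For $1\le m\le n-1$ let $\Delta_m=Y_m-Y_{m-1}$.

The coefficient of $C$ in $\Delta_m$ is positive. So is the coefficient of $J$ when $\kappa$ is close to $\cos\theta$, because

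$$
\cos\theta\sin(m\theta)-\sin((m-1)\theta)=\cos(m\theta)\sin\theta>0 .
$$

Direct calculation gives

$$
\operatorname{tr}\big(\Delta_m(C-Y_m)\big)=\kappa^{2m-1}(\cos\theta-\kappa)>0 \tag{13}
$$

and

$$
\operatorname{tr}Y_{n-1}=1+\kappa^{n-1}\big(\sqrt{M-1}\cos\theta-\sin\theta\big).
$$

Since $\cos^{n-1}(\pi/(2n))\to1$, we can fix $n$ and $\kappa$ so that every $\Delta_m$ is positive definite and $\operatorname{tr}Y_{n-1}>1+\sqrt{M-1}-\varepsilon$.

*The channel and the weights $w$.* Let $L\ge2$ be large and $x_m=L^m$. Define

$$
A(x)=\sum_{1\le m<n:\ x_m\ge x}\Delta_m/x_m .
$$

For large $L$ we have $A\prec I$. Put $S=(I-A)^{-1}$ and define $Z$ and $G$ by (3). For $1\le m<n$, the matrices

$$
\Omega_m=S(x_m)-S(x_{m+1})=S(x_m)\,\Delta_m\,S(x_{m+1})/x_m
$$

are diagonal and positive definite.

Let $\varphi_1,\dots,\varphi_M$ be the columns of the unitary Fourier matrix. They satisfy $\varphi_l^\dagger X\varphi_l=\operatorname{tr}X/M$ for every diagonal $X$. For each $m$ and $l$, introduce a receiver with weight $x_m$, uplink power $q_m$ and channel $h_{ml}^\dagger$, where

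$$
q_m=\operatorname{tr}\big(\Omega_mG(x_m)\big)/M,\qquad h_{ml}=\Omega_m^{1/2}\varphi_l/\sqrt{q_m}.
$$

Add a receiver 0 with channel $e_1^\dagger$, weight 0 and uplink power 0.

Since $\sum_lq_mh_{ml}h_{ml}^\dagger=\Omega_m$, the function $S$ in (2) is the one just defined. Also $h_{ml}^\dagger G(x_m)h_{ml}=1$. Thus (4) holds, and $\Pi(w)=\operatorname{tr}Z_\infty=\operatorname{tr}Y_{n-1}$.

*The weights $\tilde w$.* Raise the weight of receiver 0 to 2, and leave the other weights unchanged. Give receiver 0 uplink power 1, and all others power 0. Then $\tilde G(x)=xI-C$ for $x\ge2$, so (4) holds for receiver 0. For the other receivers,

$$
h_{ml}^\dagger\tilde G(x_m)h_{ml}=1-\frac{\operatorname{tr}\big(\Omega_m[C-Z(x_m)]\big)}{Mq_m}. \tag{14}
$$

As $L\to\infty$,

$$
x_m\Omega_m\to\Delta_m,\qquad Z(x_m)=\sum_j\Delta_j\min\{1,x_m/x_j\}\to Y_m .
$$

By (13), the quantity (14) is less than 1 for all $m$ once $L$ is large. Hence (4) holds and $\Pi(\tilde w)=1$. Lemma 3 now gives the instance. ∎

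The gains in this construction are widely spread, but growth of order $\sqrt M$ does not depend on that. Use a single group of $M$ receivers, with $x_1=2$, $\Delta_1=(C+J)/2$ and $\Omega_1=S(2)-I$. With $\zeta=1/(2\sqrt{M-1})\le\frac12$, the trace in (14) equals $\frac16-\frac1{4(2-\zeta)}\ge0$. The ratio of the two powers is therefore $\operatorname{tr}\Delta_1=(1+\sqrt{M-1})/2$. Since $\frac32I\preceq G(2)\preceq2I$, all $M+1$ channel gains lie in $[\frac12,1]$.

## V. Two Single-Antenna Receivers

We return to the two receivers of [5], now with $M\ge2$ transmit antennas. Write $H_k=h_k^\dagger$ and $s_k=\|h_k\|^2$. We take $s_1\ge s_2$ and call user 1 the stronger user. Define $\phi\in[0,\pi/2]$ by $\cos\phi=|h_1^\dagger h_2|/\sqrt{s_1s_2}$, with the convention $\tan(\pi/2)=\infty$.

**Theorem 3.** *For two single-antenna receivers and $M\ge2$, the following statements hold.*

1. *There are arrivals for which the power of an optimal schedule decreases before completion if and only if*
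$$
\phi>0\quad\text{and}\quad\tan^2\phi+\frac{s_2}{s_1}<1. \tag{15}
$$
*A decrease can occur only at a data arrival for the stronger user.*
2. *Every optimal schedule satisfies $P(t)\le\frac54P(t')$ for $0\le t\le t'<T^{\rm opt}$. No smaller constant is valid for all such channels.*

*Proof.* If $\phi\in\{0,\pi/2\}$, a unitary change of transmit basis puts us in the setting of Corollary 2 with $M_0=1$, so power never decreases. Assume from now on that $0<\phi<\pi/2$, and put

$$
\rho=\cos^2\phi,\qquad c=\sin^2\phi,\qquad\tau=c/\rho .
$$

The matrices $h_1h_1^\dagger$ and $h_2h_2^\dagger$ are linearly independent, so by Lemma 1 the maximizer $(Q_1,Q_2)$ of $F_w$ is unique. It is locally bounded, since $\operatorname{tr}Z_\infty\le M\max_kw_k$. Limits of maximizers are maximizers, so it is continuous in $w$. Call user $k$ *active* if $Q_k>0$.

*At most one active user.* From (4) and $G(w_k)\succeq(w_k-\Pi(w))I$ we get, for every $w$,

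$$
\Pi(w)\ge\max\{0,\ w_1-1/s_1,\ w_2-1/s_2\}.
$$

If only user $k$ is active, (4) gives $Q_k=w_k-1/s_k$. So equality holds whenever at most one user is active. The right side is non-decreasing in $w$, and hence

$$
\Pi(w)\le\Pi(\tilde w)\quad\text{if }w\le\tilde w\text{ and at most one user is active at }w. \tag{16}
$$

*Two active users.* Denote the weights by $u\ge v$ and the corresponding uplink powers by $p$ and $q$. Rescale so that the user of weight $u$ has gain 1, and let the other gain be $1/\gamma$. Put $z=1+p$ and $\sigma=1+cp=\rho(1+\tau z)$. Then

$$
F_w=u\ln z+v\ln\Big(1+\frac{q\sigma}{\gamma z}\Big)-p-q .
$$

The gradient vanishes exactly when

$$
u=z+\frac{\rho q}{\sigma},\qquad v=q+\frac{\gamma z}{\sigma}. \tag{17}
$$

These equations give $u-v=(z/\sigma)(\sigma-\gamma-cq)$. So under (17), the condition $u\ge v$ is equivalent to

$$
cq+\gamma\le\sigma. \tag{18}
$$

By (18), the Jacobian determinant of the map $(p,q)\mapsto(u,v)$ in (17) satisfies

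$$
\delta=1-\frac{\rho}{\sigma^2}\Big(cq+\frac{\gamma\rho}{\sigma}\Big)\ge1-\frac\rho\sigma>0 .
$$

For $u>v$, the inverse function theorem applied to $\Pi=p+q$ gives

$$
\frac{\partial\Pi}{\partial u}=\frac{1-\gamma\rho/\sigma^2}{\delta}>0,\qquad
\frac{\partial\Pi}{\partial v}=\frac{c}{\sigma\delta}\Big(z-\frac{\rho q}\sigma\Big),\qquad
\frac{\partial z}{\partial v}=-\frac{\rho}{\sigma\delta}<0. \tag{19}
$$

*Part 1.* Suppose $\partial\Pi/\partial v<0$. Then $cq/\sigma>\tau z=\sigma/\rho-1$, and (18) gives

$$
\frac\sigma\rho+\frac\gamma\sigma<2 .
$$

This forces $\gamma<1$, because $\sigma+1/\sigma\ge2$. Hence $v=w_1$ and $\gamma=s_2/s_1$. The left side is then increasing in $\sigma\ge1$, so $1/\rho+\gamma<2$, which is (15).

Now raise one weight, moving along a segment from $w$ to $\tilde w$. Let $\hat w$ be the first point of the segment with at most one active user, or $\tilde w$ if there is none. By (16), $\Pi(\hat w)\le\Pi(\tilde w)$. Between $w$ and $\hat w$, the function $\Pi$ is continuous, and its derivative is given by (19) except possibly where $w_1=w_2$.

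Consequently $\Pi$ is always non-decreasing in $w_2$. If (15) fails, it is non-decreasing in $w_1$ as well, and Lemma 2 shows that power never decreases. If user 1 has no arrival at $t_i$, then $w^{i+1}$ is obtained from $\theta_iw^i$ by raising only $w_2$, so $P_{i+1}\ge\Pi(\theta_iw^i)\ge P_i$.

Conversely, suppose (15) holds, and let $\gamma=s_2/s_1$. Choose $q$ with $1/\rho<q<(1-\gamma)/c$, and take $p>0$ small. Then (18) is strict and $\rho q/\sigma>z$. Define $w_2=u$ and $w_1=v$ by (17). By concavity, $(p,q)$ is the maximizer. By (19), a small increase of $w_1$ lowers $\Pi$, and Lemma 3 gives the required arrivals.

*Part 2.* We pass from $w$ to $\tilde w\ge w$ by raising $w_1$ first and $w_2$ second. The second move does not lower $\Pi$, so consider the first. By (16) and (19), it suffices to follow it up to the first point $w'$ at which $w_1\ge w_2$, or at most one user is active, or the move ends. Indeed, $\Pi(w')\le\Pi(\tilde w)$.

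Assume $w'\ne w$. Between $w$ and $w'$ the weight $u=w_2$ is fixed, and (17) and (18) hold, at $w'$ by continuity. They give $q=(1+\tau z)(u-z)$ and

$$
\Pi=u-1+\tau z(u-z),\qquad0\le\tau(u-z)=cq/\sigma<1. \tag{20}
$$

By (19), the values of $z$ at $w$ and $w'$ satisfy $z\ge z'\ge1$. If $z'\ge u/2$, then $\Pi(w)\le\Pi(w')$. Otherwise (20) gives

$$
\Pi(w)-\Pi(w')\le\tau\Big(\frac u2-z'\Big)^2\le\frac{\tau(u-z')^2}{4}\le\frac{u-1}4\le\frac{\Pi(w')}4 .
$$

With Lemma 2, this proves the bound.

For sharpness, let $u>2$ and take a channel with $s_2=1$, $s_1=u$ and $\tau=1/u$. For $z\in\{u/2,\,1\}$ put $p=z-1$ and $q=(1+\tau z)(u-z)$, and define $v$ by (17). The first equation of (17) holds. So does (18), since

$$
\frac{cq+\gamma}\sigma\le\frac{u-z}u+\frac1u\le1 .
$$

Thus each of the two points is the maximizer for its weights $(w_1,w_2)=(v,u)$, and $v\le u$. For $z=u/2$ the power is $5u/4-1$. For $z=1$ we get $v=u$ and power $u-1/u$. Lemma 3 applies to this pair, and the ratio of the powers tends to $5/4$ as $u\to\infty$. ∎

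When the gains differ, (15) holds for every sufficiently small positive angle. The monotonicity of the scalar BC is then lost under an arbitrarily small perturbation of the channel directions. Also, the instances above raise only $w_1$, so all the weaker user's data are present at the start. They therefore satisfy the weaker user full buffer condition of [5].

## VI. Numerical Example

Let $h_1=(3,1)^{\mathsf T}$ and $h_2=(1,0)^{\mathsf T}$, so that $\tan^2\phi+s_2/s_1=\frac19+\frac1{10}$. At $t=0$ the transmitter has 19 units of energy, $\ln33$ nats for user 1 and $\ln3$ nats for user 2. Another $\ln91$ nats for user 1 arrive at $t=1$. Consider the following schedule.

| Epoch | Weights | $(Q_1,Q_2)$ | Rates | Power |
|---|---|---|---|---|
| $[0,1)$ | $(33/4,\ 9)$ | $(8,2)$ | $(\ln33,\ \ln3)$ | 10 |
| $[1,2)$ | $(91/10,\ 9)$ | $(9,0)$ | $(\ln91,\ 0)$ | 9 |

In the first epoch, $S=\begin{pmatrix}75&24\\24&9\end{pmatrix}$ on $(0,\frac{33}4]$, with determinant 99, and $S=\operatorname{diag}(3,1)$ on $(\frac{33}4,9]$. Hence

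$$
h_1^\dagger G(\tfrac{33}4)h_1=\tfrac{33}4\cdot\tfrac{12}{99}=1,\qquad h_2^\dagger G(9)h_2=\tfrac{33}4\cdot\tfrac9{99}+\tfrac34\cdot\tfrac13=1 .
$$

In the second epoch the corresponding values are $1$ and $90/91$. So (4) holds in both epochs, and the listed rates attain (2). By Lemma 3, $T^{\rm opt}=2$, and every optimal schedule lowers its power from 10 to 9 when the new packet arrives.

## VII. Conclusion

We studied completion time minimization on a static Gaussian BC with known energy and data arrivals and an unlimited battery. The rule that optimal power never decreases fails once the transmitter has two antennas. It is replaced by the sharp bound $P(t)\le(1+\sqrt{M-1})P(t')$ for $t\le t'<T^{\rm opt}$. For two single-antenna receivers the sharp constant is $5/4$, and condition (15) identifies the channels on which a search restricted to non-decreasing power can miss the optimum.

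The construction that approaches $1+\sqrt{M-1}$ uses a growing number of receivers. The best constant for a fixed number $K\ge3$ of receivers remains open, as does the best constant for two receivers with several antennas each.

## VIII. Appendix

### A. Proof of Lemma 1

The function $F_w$ is continuous and concave, and it tends to $-\infty$ as $\sum_k\operatorname{tr}Q_k\to\infty$. So it has a maximizer. Its gradient in $Q_k$ is $H_kG(w_k)H_k^\dagger-I$. A point of the semidefinite cone is a maximizer exactly when each of these gradients is negative semidefinite and orthogonal to $Q_k$. This is (4).

By strict concavity of $\ln\det$, two maximizers have the same $S$, since otherwise their midpoint would be better. Summing the equalities in (4) gives

$$
\sum_k\operatorname{tr}Q_k=\int_0^\infty\operatorname{tr}\big((S-I)S^{-1}\big)dx=\operatorname{tr}Z_\infty .
$$

If $Q$ certifies $r\in\mathcal C(P)$ in (1), then

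$$
w\cdot r-P\le F_w(Q)-\Big(P-\sum_k\operatorname{tr}Q_k\Big).
$$

By (2), some pair attains the value $\max F_w$. So for a $w$-optimal pair, $Q$ is a maximizer and $P=\sum_k\operatorname{tr}Q_k$.

Finally, let $(P,r)$ be $w$-optimal and $(P',r')$ be $\theta w$-optimal, with $\theta>1$. Comparing each pair with the other gives

$$
w\cdot(r'-r)\le P'-P\le\theta\,w\cdot(r'-r).
$$

Hence $w\cdot(r'-r)\ge0$, and so $P'\ge P$. ∎

### B. Proof of Lemma 2

For $y\in\mathbb R^K$ let $g(y)=\min\{P:y^+\in\mathcal C(P)\}$. This is finite because every $H_k$ is nonzero. By (1) it is non-decreasing and convex, and hence continuous.

Keep the epochs of the given optimal schedule. Consider minimizing $\sum_{i=1}^n\xi_ig(y^i)$ over $y^i\ge0$ subject to

$$
\sum_{i\le m}\xi_ig(y^i)\le E(t_m),\quad\sum_{i\le m}\xi_iy^i\le B(t_m)\quad(m<n),\qquad\sum_{i\le n}\xi_iy^i=B(\infty).
$$

The rates $r^i$ are feasible, with cost at most $\sum_i\xi_iP_i\le E(T^{\rm opt})$.

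No feasible point has cost below $E(T^{\rm opt})$. If one did, we could shorten its last epoch slightly and scale up the rates in that epoch. By continuity of $g$, this would give a feasible schedule that finishes before $T^{\rm opt}$. Therefore $(r^i)$ solves this convex program, and $P_i=g(r^i)$ for all $i$.

If user $k$ has no arrival at $t_m$, its $m$th data constraint follows from the later ones, and we delete it. Sending all data in the last epoch satisfies the affine constraints. It also satisfies the energy constraints of the program strictly, since $E(t_1)>0$. By Slater's theorem [15, Theorem 28.2], there are multipliers $\alpha_m\ge0$, $\beta^m\in\mathbb R_+^K$ and $\nu\in\mathbb R^K$, with $\beta^m_k=0$ for deleted constraints, such that $r^i$ maximizes $\nu^i\cdot y-\lambda_ig(y)$ over $y\ge0$. Here

$$
\lambda_i=1+\sum_{m=i}^{n-1}\alpha_m,\qquad\nu^i=\nu-\sum_{m=i}^{n-1}\beta^m .
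$$

Since $g$ is non-decreasing, replacing $\nu^i$ by $(\nu^i)^+$ leaves the maximum unchanged. It does not lower the value at $r^i$. Thus $(P_i,r^i)$ is $w^i$-optimal for $w^i=(\nu^i)^+/\lambda_i$. The remaining claims follow with $\theta_i=\lambda_i/\lambda_{i+1}\ge1$, because $\nu^{i+1}=\nu^i+\beta^i$. ∎

### C. Proof of Lemma 3

Using $(P,r)$ on $[0,1)$ and $(\tilde P,\tilde r)$ on $[1,2)$ is feasible. Take any feasible schedule with $T\le2$, and extend it by zero to $[0,2)$. Let $b$ be the data it sends in $[0,1)$.

Causality gives $b_k\le r_k$ whenever $w_k<\tilde w_k$, so $(\tilde w-w)\cdot(r-b)\ge0$. Hence

$$
\begin{aligned}
\int_0^1\big(w\cdot r(t)-P(t)\big)dt+\int_1^2\big(\tilde w\cdot r(t)-P(t)\big)dt
&\ge w\cdot b+\tilde w\cdot(r+\tilde r-b)-P-\tilde P\\
&\ge(w\cdot r-P)+(\tilde w\cdot\tilde r-\tilde P).
\end{aligned}
$$

The two terms on the last line are the largest possible values of the two integrands. So the schedule is $w$-optimal throughout $[0,1)$ and $\tilde w$-optimal throughout $[1,2)$. By Lemma 1 its powers there are $P$ and $\tilde P$. Since $\tilde P>0$, we have $T=2$. ∎
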